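# A Short Proof of the Stackelberg Value Bounds for Random Two-Player Matrix and Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with random payoffs are a standard test bed for equilibrium solvers, so it matters what their equilibria look like. Krever, Černý, Blanchard and Kroer showed that in an $n\times n$ game with i.i.d. uniform payoffs, the leader's expected Stackelberg value is $1-\Theta(\sqrt{\log n}/n^{3/2})$, and that $O(\log n)$ actions suffice to attain this rate. Their proof takes several pages of conditioning and case analysis. We give a short, elementary proof of the full theorem. Both bounds follow by comparison with the smallest weighted sum of the two players' losses in a single cell, and the harder bound reduces to one negative moment. The argument also shows that the sparse strategy's loss is within a constant factor of optimal with high probability, and not only in expectation. We include a short proof of their companion theorem on random security games.

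## 1 Introduction

Commitment to a mixed strategy is a basic model of strategic planning [6, 15], and it underlies deployed systems for patrolling and infrastructure protection [14]. A leader announces a distribution over actions, and a follower responds optimally. Real payoff data are scarce, so algorithms for this problem are often tested on games drawn at random.

Krever, Černý, Blanchard and Kroer [11] quantified how favorable such games are to the leader. With uniform payoffs in $[0,1]$, the best pure commitment falls short of payoff $1$ by $1/(n+1)$ on average. The best mixed commitment falls short by order $\sqrt{\log n}/n^{3/2}$, and logarithmic support already achieves this order. To our knowledge, theirs is the only previous proof. Most of its length goes into showing that no mixed strategy does better.

We replace that part with a single observation. With high probability, every follower action has a *rival*: another action whose losses are at most half of a weighted sum of the two players' losses, in every row. Averaging over the rows then bounds all mixed strategies at once. We also shorten the analysis of the sparse strategy by treating all columns before choosing one. No result of [11] is used, and the only results we quote are the Chernoff and Hoeffding inequalities. Section 3 states the theorems, Section 4 compares the two arguments, and Appendix A gives complete proofs.

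## 2 Game Models and Solution Concepts

**Normal-form games.** The leader picks a row and the follower picks a column. Their payoff matrices are $A,B\in[0,1]^{n\times n}$, which are square as in the proof in [11]. We work with the *losses* $a_{ij}=1-A_{ij}$ and $b_{ij}=1-B_{ij}$. For a leader strategy $x$ in the simplex $\Delta^n$, write
$$a_j(x)=\sum_i x_i a_{ij},\qquad b_j(x)=\sum_i x_i b_{ij}.$$
Column $j$ is a *best response* to $x$ if it minimizes $b_j(x)$. The leader then receives $V(x)=1-a_j(x)$, with ties settled by any fixed rule. The pure strategy on row $i$ is $e_i$. Logarithms are natural.

**Security games.** There are $T$ targets, partitioned into nonempty schedules $S_1,\dots,S_K$. The defender leads, and each of its $R\geq1$ resources covers one schedule or stays idle. The attacker observes the defender's mixed strategy and picks a target $\tau$. Both players receive $0$ if $\tau$ is covered. Otherwise the defender receives $u_d(\tau)$ and the attacker receives $u_a(\tau)$. Here $V$ denotes the defender's expected payoff.

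**Strong Stackelberg equilibrium (SSE).** An SSE strategy $x^*$ maximizes $V$ when ties favor the leader. We write $V(x^*(k))$ for the supremum of $V(x)$ over strategies with at most $k$ nonzero entries. Under every tie-breaking rule, $V(x^*(k))\le V(x^*)$.

## 3 Value of Commitment in Random Games

Equilibria of random games have been studied for several solution concepts. Random bimatrix games typically have Nash equilibria of very small support [3]. In Gaussian zero-sum games, the value fluctuates on the scale $1/n$ [7]. Closer to our argument, Alon, Rudov and Yariv [1] showed that most of $n$ random columns are dominated when there are $o(\log n)$ rows, while few are dominated when there are $\log_2 n+\omega(1)$ rows. For commitment, Bulinski, White and Nguyen [4] study the stability of generic equilibria. The two theorems below are due to Krever et al.

**Random normal-form games.** Let all entries of $A$ and $B$ be independent and uniform on $[0,1]$. The same then holds for the losses.

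**Theorem 1** ([11, Theorem 1])**.** *Let $n\ge2$.*

*(i) The value $V(x^*(1))$ has law $\mathrm{Beta}(n,1)$. Its mean is $1-\frac1{n+1}$, and $\mathbb P[V(x^*(1))<1-C/n]\le e^{-C}$ for all $C\ge0$.*

*(ii) For some universal constants $c_0,c_1,c_2>0$,*
$$c_2\frac{\sqrt{\log n}}{n^{3/2}}\;\le\;1-\mathbb E[V(x^*)]\;\le\;1-\mathbb E[V(x^*(c_0\log n))]\;\le\;c_1\frac{\sqrt{\log n}}{n^{3/2}}.$$

Appendix A.1 proves this with $c_0=75$, by comparing the leader's loss with
$$M(t)=\min_{i,j}\,(a_{ij}+t\,b_{ij})$$
for $t$ of order $(\log n)/n$. The comparison holds for individual games, which gives the following addition to the theorem.

**Corollary 1.** *There is a universal constant $C$ such that, with probability $1-O(n^{-1/4})$,*
$$1-V(x^*(75\log n))\le C\,\bigl(1-V(x^*)\bigr).$$

**Random security games.** Let all utilities be independent, with $u_d(\tau)$ uniform on $[-1,0]$ and $u_a(\tau)$ uniform on $[0,1]$. Put $\alpha=\max_i|S_i|/\min_i|S_i|$.

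**Theorem 2** ([11, Theorem 2], with explicit constants)**.** *For all numbers $K$ of schedules and $R$ of resources,*
$$\mathbb E[V(x^*)]\ge-\frac1K-2\sqrt{\frac{\alpha}{RT}}.$$

This result is independent of Theorem 1 and is proved in Appendix A.2.

## 4 Design of the Proof

The rate in Theorem 1 comes from the area of a triangle. For small $z$, a cell satisfies $a_{ij}+tb_{ij}\le z$ with probability $z^2/(2t)$. There are $n^2$ cells, so $M(t)$ has order $\sqrt t/n$. This is the claimed rate when $t$ has order $(\log n)/n$. It remains to compare the leader's loss with $M$ in both directions.

**Lower bound on the value.** We keep the shape of the strategy in [11]: one main row and $O(\log n)$ equally weighted helper rows, analyzed with the Chernoff and Hoeffding inequalities. That proof selects the main cell first. It must then track the conditional law of the other entries and the order statistics of the helpers.

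We first find helpers for *every* column, by a union bound. The main cell can then be chosen freely, and the rest is deterministic. Mixing in a strategy that induces a column with a margin is a standard step, used for example with the inducibility gap of Gan et al. [8]. Obtaining logarithmic supports from concentration is also classical [2, 12].

**Upper bound on the value.** The idea of finding a column that the follower prefers on the leader's best rows also comes from [11]. There, columns are classified by how many nearly optimal leader payoffs they contain, and the main class is split again by rank. The proof intersects eight events, using order statistics of both matrices, relative-entropy tail bounds and an Erlang tail.

Our new step is to ask instead for a column $\ell$ satisfying
$$b_{i\ell}\le\tfrac12\,(b_{ij}+a_{ij}/s)\qquad\text{for all rows } i,$$
where $s$ has order $(\log n)/n$. The term $a_{ij}/s$ has two effects. First, rows with $a_{ij}\ge2s$ satisfy the condition automatically, so no rows need to be sorted or selected. Second, the right side has finite negative moments of every order below $2$, whereas $b_{ij}$ alone has them only below $1$. A moment of order $3/2$ pays for a union bound over all columns, so no column needs separate treatment.

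## 5 Conclusion

With high probability, the leader's optimal loss in a uniform random game is comparable to a minimum of $n^2$ independent variables. Helper rows give one side of this comparison and rival columns give the other. The bounds of Krever et al. then follow from the distribution of that minimum.

**Limitations.** The constants were chosen to keep the arithmetic simple and are far from optimal. The argument does not identify a sharp leading constant or a limit law. It also leaves aside whether logarithmic support is necessary.

## A Proofs

### A.1 Proof of Theorem 1

Almost surely all losses are positive and distinct, and we assume this throughout.

Part (i) is proved as in [11]. The best response $j(i)$ to row $i$ depends only on $B$. Hence the $n$ payoffs $A_{i,j(i)}$ are independent uniforms, and their maximum $V(x^*(1))$ has distribution function $v^n$ on $[0,1]$. This is the $\mathrm{Beta}(n,1)$ law, with mean $n/(n+1)$. The tail bound follows from $\max\{0,1-C/n\}^n\le e^{-C}$.

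For part (ii), the area of a right triangle with legs $z$ and $z/t$ gives, for all $t,z>0$,
$$\mathbb P[a_{ij}+t\,b_{ij}\le z]\le\frac{z^2}{2t},\qquad\text{with equality if } z\le t\le1.\tag{1}$$
The first lemma also uses two standard inequalities.

- *Chernoff* [9, 13]. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Hoeffding* [10]. An average of $d$ independent $[0,1]$-valued variables is at least $\delta>0$ below its mean with probability at most $e^{-2d\delta^2}$.

**Lemma 1.** *Let $d=\lceil72\log n\rceil$ and $t=72d/n$, with $n\ge 2$ large enough that $t\le1$. With probability at least $1-n^{-2}$, some strategy $x$ with at most $d+1$ nonzero entries has a unique best response and satisfies $1-V(x)\le\min\{M(t),t\}$.*

*Proof.* **Construction of the helper strategies.** Call row $r$ a *helper* for column $j$ if $a_{rj}\le t/6$ and $b_{rj}\le1/6$. The number of helpers for $j$ is binomial with mean $nt/36=2d$. It is therefore less than $d$ with probability at most $e^{-d/4}\le n^{-4}$. When there are at least $d$ helpers, let $y^j$ be uniform on the first $d$.

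The strategy $y^j$ depends only on column $j$ of the two matrices. Given that column, each $b_\ell(y^j)$ with $\ell\ne j$ is an average of $d$ independent uniforms. It is at most $1/3$ with probability at most $e^{-d/18}\le n^{-4}$.

We have listed $n$ bad events for each of the $n$ columns. With probability at least $1-n^{-2}$ none occurs. Since $b_j(y^j)\le1/6$, we then have
$$a_j(y^j)\le\frac t6\qquad\text{and}\qquad b_\ell(y^j)-b_j(y^j)>\frac16\qquad\text{for all } j\text{ and all }\ell\ne j.\tag{2}$$

**Mixing with the best cell.** Assume (2), let $(i,j)$ attain $M(t)$, and set
$$x=\frac{e_i+6b_{ij}\,y^j}{1+6b_{ij}}.$$
For every $\ell\ne j$,
$$(1+6b_{ij})\bigl(b_\ell(x)-b_j(x)\bigr)>(b_{i\ell}-b_{ij})+b_{ij}\ge0.$$
Thus $j$ is the unique best response to $x$, and the leader loses $a_j(x)\le a_{ij}+t\,b_{ij}=M(t)$. By (2), the strategy $y^j$ also has $j$ as its unique best response, and it loses at most $t$. The better of the two strategies proves the lemma. ∎

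The second lemma bounds all strategies at once.

**Lemma 2.** *Let $n\ge2$ and $s=(\log n)/(24n)$. With probability at least $1-3n^{-1/4}$, every $x\in\Delta^n$ and every best response $j$ to $x$ satisfy $a_j(x)\ge M(s)/2$.*

*Proof.* Call a column $\ell\ne j$ a *rival* of $j$ if
$$2s\,b_{i\ell}\le a_{ij}+s\,b_{ij}\qquad\text{for every row } i.\tag{3}$$

**A rival forces a loss.** Suppose that $j$ is a best response to $x$ and has a rival $\ell$. Averaging (3) with weights $x_i$ gives
$$2s\,b_j(x)\le2s\,b_\ell(x)\le a_j(x)+s\,b_j(x).$$
Hence $s\,b_j(x)\le a_j(x)$, and so
$$2a_j(x)\ge a_j(x)+s\,b_j(x)=\sum_i x_i(a_{ij}+s\,b_{ij})\ge M(s).$$

**Every column has a rival.** Fix $j$ and condition on column $j$ of both matrices. The other $n-1$ columns are rivals of $j$ independently, each with probability
$$p=\prod_{i=1}^n q_i,\qquad\text{where}\quad q_i=\min\Bigl\{1,\frac{a_{ij}+s\,b_{ij}}{2s}\Bigr\}.$$
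Unconditionally, the $q_i$ are independent, and (1) gives $\mathbb P[q_i\le u]\le2su^2$ for $0<u<1$. Therefore
$$\mathbb E\bigl[q_i^{-3/2}\bigr]=1+\int_1^\infty\mathbb P\bigl[q_i<v^{-2/3}\bigr]\,dv\le1+2s\int_1^\infty v^{-4/3}\,dv=1+6s,$$
and $\mathbb E[p^{-3/2}]\le e^{6sn}=n^{1/4}$. For all $w>0$ we have $e^{-w}\le w^{-3/2}$, since the maximum of $w^{3/2}e^{-w}$ is $(3/(2e))^{3/2}<1$. So the probability that some column has no rival is at most
$$n\,\mathbb E\bigl[(1-p)^{n-1}\bigr]\le n\,\mathbb E\bigl[e^{-(n-1)p}\bigr]\le\frac{n\,\mathbb E[p^{-3/2}]}{(n-1)^{3/2}}\le3n^{-1/4}.\qquad∎$$

**Taking expectations.** Let $n$ be large, and note that $d+1\le75\log n$. By the equality in (1) and the independence of the cells, $\mathbb P[M(t)>z]\le e^{-n^2z^2/(2t)}$ for $0<z\le t$. Losses never exceed $1$, so Lemma 1 gives
$$1-\mathbb E[V(x^*(75\log n))]\le\frac1{n^2}+\int_0^t e^{-n^2z^2/(2t)}\,dz\le\frac1{n^2}+\frac{\sqrt{\pi t/2}}{n}=O\Bigl(\frac{\sqrt{\log n}}{n^{3/2}}\Bigr).$$
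By (1) and a union bound over the cells, $\mathbb P[M(s)\le\sqrt s/n]\le1/2$. Lemma 2 then gives
$$1-\mathbb E[V(x^*)]\ge\Bigl(\frac12-3n^{-1/4}\Bigr)\frac{\sqrt s}{2n}=\Omega\Bigl(\frac{\sqrt{\log n}}{n^{3/2}}\Bigr).$$
The middle inequality in (ii) holds by definition. For each of the finitely many remaining $n\ge2$, both expected losses lie between $\mathbb E[\min_{i,j}a_{ij}]>0$ and $1$, so adjusting $c_1$ and $c_2$ covers them. This proves Theorem 1. ∎

**Proof of Corollary 1.** Since $t\ge s$, we have $M(t)\le(t/s)M(s)$. On the events of the two lemmas,
$$1-V(x^*(75\log n))\le M(t)\le\frac ts\,M(s)\le\frac{2t}{s}\bigl(1-V(x^*)\bigr).$$
The ratio $t/s$ is bounded by a universal constant. ∎

### A.2 Proof of Theorem 2

**Construction of the defender's strategy.** Put $z=\sqrt{\alpha R/T}$, and rank the schedules in decreasing order of $v_i=\max_{\tau\in S_i}u_a(\tau)$. Let $N$ count the schedules with $v_i>1-z$, and let $L=\min\{N,\lceil R/z\rceil\}$.

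For any $1\le l\le L$, the defender can cover $\min\{R,l-1\}$ of the top $l-1$ schedules, chosen uniformly at random. Since $(l-1)z\le R$, each of these $l-1$ schedules is covered with probability at least $\min\{1,z\}$. Their targets are then worth at most $\max\{0,1-z\}$ to the attacker. Almost surely, the attacker's unique best response is its favorite target in the schedule of rank $l$.

**Analysis of its value.** The defender can thus direct the attack to any of $L$ distinct targets, which are determined by $u_a$ alone. The best of $L$ independent uniforms on $[-1,0]$ has mean $-1/(L+1)$, and $V(x^*)\ge-1$ covers the case $L=0$. Hence
$$-\mathbb E[V(x^*)]\le\mathbb E\Bigl[\frac1{L+1}\Bigr]\le\mathbb E\Bigl[\frac1{N+1}\Bigr]+\frac zR.\tag{4}$$

Every schedule has at least $\sigma=T/(\alpha K)$ targets, so $\mathbb P[v_i\le1-z]\le e^{-z\sigma}\le1/(1+z\sigma)$. Thus $N$ is a sum of $K$ independent indicators, each with mean at least $\rho=z\sigma/(1+z\sigma)$. Integrating its generating function, as in [5], gives
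$$\mathbb E\Bigl[\frac1{N+1}\Bigr]=\int_0^1\mathbb E[w^N]\,dw\le\int_0^1(1-\rho+\rho w)^K\,dw\le\frac1{K\rho}=\frac1K+\frac{\alpha}{Tz}.$$
Both $\alpha/(Tz)$ and $z/R$ equal $\sqrt{\alpha/(RT)}$, so substituting into (4) proves the theorem. ∎
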